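# Size bounds for tight formulations of Stackelberg security games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casorrán, Fortz, Labbé and Ordóñez introduced (MIP-$p$-S), a strong mixed integer formulation for Stackelberg security games with $n$ targets, $m$ resources and $p$ attacker types. Its linear programming (LP) relaxation has $\Theta(pn^2)$ inequalities. We study how small an equally strong relaxation can be. We assume that protection strictly hurts the attackers and does not hurt the defender, and that the defender's payoffs are nonnegative. For relaxations in which those payoffs and the type probabilities enter only the objective, we show that (i) if $p\ge3$ and $m\le 3n/4$, matching the LP bound of (MIP-$p$-S) requires $\Omega(pn^2)$ inequalities in the worst case; (ii) for $0<\varepsilon\le1$, an explicit relaxation with $O(pn\varepsilon^{-2}\log^3n)$ inequalities is always within a factor $1+\varepsilon$ of that bound; and (iii) for fixed $p\ge2$, small $\varepsilon$ and suitable $m$, this factor can require $n\min\{n,\varepsilon^{-2/3}\}$ inequalities, up to logarithmic factors.

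*Keywords:* Integer programming, Game theory, Extended formulations, Nonnegative rank

## 1. Introduction

In a Stackelberg security game (SSG), a defender commits to a randomized allocation of $m$ resources to $n$ targets. An attacker, who is of one of $p$ types, observes how often each target is protected and strikes the one he prefers. The defender's problem can be solved in polynomial time for one type (Conitzer & Sandholm, 2006) and is strongly NP-hard in general (Li, Conitzer, & Korzhyk, 2016). It is therefore usually solved by mixed integer linear programming (MILP).

The known formulations trade size for strength. The formulation (ERASER) of Kiekintveld et al. (2009) has $O(pn)$ constraints and a weak LP relaxation. Building on Conitzer and Korzhyk (2011) and Yin and Tambe (2012), Casorrán, Fortz, Labbé, and Ordóñez (2019) derived (MIP-$p$-S). They proved that it is tighter than the competing formulations and ideal for a single type. In their experiments its mean root gap is below 2%, against over 200% for (ERASER). However, it has $\Theta(pn^2)$ constraints, and they name the solution of this large LP as the main remaining obstacle. Related work develops branch and price methods (Lagos, Ordóñez, & Labbé, 2017) and treats richer sets of defender strategies (Bustamante-Faúndez, Bucarey, Labbé, Marianov, & Ordóñez, 2024). We know of no lower bound on the size of an equally strong formulation, and of no subquadratic formulation with a comparable guarantee.

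The quadratic size comes from the disjunctive construction of Balas (1998), which copies the protection vector once for each target that may be attacked. Conforti, Di Summa, and Faenza (2020) show that, for certain pairs of polytopes, this construction uses an asymptotically optimal number of additional variables among formulations of polynomial size. Their result does not address the polytopes arising from SSGs. Structured formulations can sometimes be compressed considerably: the quadratic assignment formulation of the permutahedron can be replaced by one of size $O(n\log n)$ (Goemans, 2015).

This paper makes four contributions, under the assumptions on payoffs stated in the abstract.

First, we compare polyhedra in the space of protection and attack variables. Suppose the $m+1$ largest rewards of some attacker type are distinct and no smaller than his penalties. Then any formulation as tight as (MIP-$p$-S) has at least $\lfloor m^2/4\rfloor-1$ inequalities (Theorem 1).

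Second, we require only the same LP bound, from a relaxation whose constraints do not depend on the defender's payoffs or the type probabilities. For $p\ge3$ and $m\le3n/4$, the worst case still needs $\Omega(pn^2)$ inequalities (Theorem 2). In this sense the size of (MIP-$p$-S) is optimal, even with one resource.

Third, the quadratic barrier disappears if the bound may be weaker by a factor $1+\varepsilon$. We construct a relaxation of size $O(pn\varepsilon^{-2}\log^3n)$ with this guarantee, for all $m$ and $p$ and for payoffs of any magnitude (Theorem 3).

Fourth, a polynomial dependence on $1/\varepsilon$ is unavoidable for such relaxations, already with two types (Theorem 4).

Our lower bounds use the factorization method of Yannakakis (1991), in the form for approximations due to Braun, Fiorini, Pokutta, and Steurer (2015). Counting selected entries in each rectangle is a standard device; see Kaibel and Weltge (2015). We also use the fact that a distribution of high entropy has few biased coordinates, as do Chan, Lee, Raghavendra, and Steurer (2016). Our construction uses rounding together with flow formulations of dynamic programs (Martin, Rardin, & Campbell, 1990).

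Section 2 defines the problem. Section 3 proves the two quadratic lower bounds. Section 4 presents the smaller formulation, and Section 5 gives the lower bound for approximations. Section 6 concludes.

## 2. Notation and definition of the problem

We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$ and $c(T)=\sum_{\ell\in T}c_\ell$. The unit vectors are $e_j$ and the all-ones vector is $\mathbf 1$. Inequalities, minima and absolute values of vectors are taken componentwise.

### 2.1. Security games and (MIP-$p$-S)

Let $J$ be the set of $n$ targets, let $K=[p]$ be the set of types, and let $1\le m<n$ be an integer. The defender chooses a protection vector in
$$C=\{c\in[0,1]^J:\ c(J)\le m\}.$$
Type $k$ receives the *reward* $A^k_j$ for attacking target $j$ when it is unprotected, and the *penalty* $A^k_j-\Delta^k_j$ when it is protected, where $\Delta^k_j>0$. His best responses to $c$ are the targets that maximize $U^k_j(c)=A^k_j-\Delta^k_jc_j$.

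A *$k$-outcome* is a triple $(c,q^k,w^k)=(c,e_j,c_je_j)$, where $c\in C$ and $j$ is a best response of type $k$ to $c$. Let $H^k$ be the convex hull of the $k$-outcomes. An *outcome* $(c,q,w)$ consists of one $k$-outcome for each type, all with the same $c$.

Let type $k$ have probability $\pi^k$. Let the defender's payoffs at a protected and an unprotected target satisfy $D^k(j|p)\ge D^k(j|u)\ge0$. The defender maximizes
$$\varphi(q,w)=\sum_{k\in K}\sum_{j\in J}\pi^k\Big(D^k(j|u)\,q^k_j+\big(D^k(j|p)-D^k(j|u)\big)w^k_j\Big)$$
over all outcomes. As $D$ and $\pi$ vary, $\varphi$ ranges over all linear functions of $(q,w)$ with nonnegative coefficients. We call these functions *objectives*.

In this notation, the formulation of Casorrán et al. (2019) is
$$\begin{aligned}
(\text{MIP-}p\text{-S})\quad\text{Max}\quad&\varphi(q,w)\\
\text{s.t.}\quad&\textstyle\sum_jq^k_j=1,\quad q^k\in\{0,1\}^J&&\forall k,\\
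&\textstyle0\le y^k_{\ell j}\le q^k_j&&\forall j,\ell,k,\\
&\textstyle\sum_\ell y^k_{\ell j}\le mq^k_j&&\forall j,k,\\
&A^k_jq^k_j-\Delta^k_jy^k_{jj}\ge A^k_\ell q^k_j-\Delta^k_\ell y^k_{\ell j}&&\forall j,\ell,k,\\
&\textstyle\sum_jy^k_{\ell j}=c_\ell,\quad w^k_\ell=y^k_{\ell\ell}&&\forall\ell,k.
\end{aligned}$$
In its LP relaxation, whenever $q^k_j>0$, the vector $y^k_{\cdot j}/q^k_j$ is a protection vector to which $j$ is a best response. Conversely, a convex combination of $k$-outcomes can be grouped by attacked target. Hence the relaxation projects onto
$$\mathcal L=\{(c,q,w):\ (c,q^k,w^k)\in H^k\ \ \forall k\in K\}.$$
We denote its optimal value by $\bar v(\varphi)$.

### 2.2. Relaxations and their size

The *size* of a linear system is its number of inequalities. Any number of equations and additional variables is allowed.

**Definition 1.** Fix $m$ and the attackers' payoffs. A *relaxation* is a linear system $Q$ whose projection onto the $(q,w)$-space contains the $(q,w)$-part of every outcome. It is *$\varepsilon$-tight* if $\max_Q\varphi\le(1+\varepsilon)\bar v(\varphi)$ for every objective $\varphi$.

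A relaxation may depend on $m$ and the attackers' payoffs in any way. Like (MIP-$p$-S), it must serve all objectives. Some such requirement is necessary, because for one fixed objective the single inequality $\varphi\le\bar v(\varphi)$ would suffice.

The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices whose sum is $M$.

**Lemma 1** (Yannakakis, 1991). *Let $x_a$ be points satisfying a linear system $Q$, and let $f_b$ be affine functions that are nonnegative on $Q$. Then the matrix $(f_b(x_a))$ has nonnegative rank at most $\operatorname{size}(Q)+1$.*

**Proof.** By Farkas' Lemma, each $f_b$ agrees on $Q$ with a nonnegative combination of the constant $1$ and the slacks of the inequalities of $Q$. □

## 3. Formulations as tight as (MIP-$p$-S)

Section 3.1 introduces a family of matrices with large nonnegative rank. Sections 3.2 and 3.3 find these matrices in security games.

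### 3.1. Staircase matrices

Consider a nonnegative matrix with rows $(i,j)\in[I]\times[N]$ and columns $(i',S)$, where $i'\in[I]$ and $S\subseteq[N]$. Each $j$ splits the sets $S$ into two *halves*, $\{S:j\in S\}$ and $\{S:j\notin S\}$.

**Definition 2.** The matrix is a *$\delta$-staircase* if, for each row $(i,j)$ and each $i'$, one of the two halves can be declared *low* so that:

1. the entry in column $(i',S)$ is at most $\delta$ whenever $S$ is in the low half;
2. if $i'<i$, the low half is $\{S:j\notin S\}$;
3. if $i'=i$, the low half is $\{S:j\in S\}$, and the entries in the other half are positive.

We call the positive entries in condition 3 *marked*.

**Lemma 2.** *A $0$-staircase has nonnegative rank at least $NI$.*

**Proof.** The support of a rank-one term is a rectangle that contains no zero entry of the matrix. Let $(i_1,j_1),\dots,(i_s,j_s)$ be the rows in which this rectangle contains a marked entry.

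The indices $j_1,\dots,j_s$ are distinct. Indeed, suppose that $j_1=j_2=j$ and $i_2<i_1$. The rectangle has a column $(i_2,S)$ with $j\notin S$. By condition 2, this column has a zero in row $(i_1,j)$, a contradiction.

Now fix $i'$. If $(i',S)$ is a column of the rectangle, then $S$ avoids the low half for each of the $s$ rows. This determines which of $j_1,\dots,j_s$ belong to $S$. The rectangle therefore contains at most $s2^{N-s}\le2^{N-1}$ marked entries. The matrix has $NI\,2^{N-1}$ marked entries, and each lies in some rectangle. □

We use the following example. Let $t_0<\dots<t_B$ be real numbers. Identify $[I]$ with the pairs $(k,b)\in[P]\times\{0,\dots,B-1\}$ in lexicographic order, so that $I=PB$. Define
$$M_0\big((k,b,j),(k',b',S)\big)=\begin{cases}(t_{b'+1}-t_b)_+&\text{if }k=k',\ j\notin S,\\(t_b-t_{b'+1})_+&\text{if }k=k',\ j\in S,\\0&\text{if }k\ne k'.\end{cases}\tag{1}$$
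Declare $\{S:j\in S\}$ low when $k'=k$ and $b'\ge b$, and declare $\{S:j\notin S\}$ low otherwise. Then $M_0$ is a $0$-staircase. It remains one if the entries with $k\ne k'$ and $j\in S$ are replaced by arbitrary nonnegative numbers.

### 3.2. Comparison of polyhedra

Our first result concerns the variables $(c,q)$ of the bilevel problem. Here the competing formulation may depend on all the data of the game.

**Theorem 1.** *Suppose that the $m+1$ largest rewards of some type are distinct and no smaller than any of his penalties. Let $P\ge1$ be the number of types with these same attacker payoffs. Let $Q$ be a linear system whose projection onto the $(c,q)$-space contains the $(c,q)$-part of every outcome and is contained in $Proj_{c,q}\mathcal L$. Then*
$$\operatorname{size}(Q)\ge P\lfloor m^2/4\rfloor-1.$$

**Proof.** Assume $m\ge2$. Number these types $1,\dots,P$ and omit the superscript from their payoffs. Put $N=\lfloor m/2\rfloor$ and $B=\lceil m/2\rceil$. Let $[N]$ be the targets with the $N$ largest rewards. Let $r_0,\dots,r_B$ be the next $B+1$ targets, with rewards $t_0<\dots<t_B$.

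*Rows.* For $(k,b,j)$, set $c_\ell=1$ for $\ell\in[N]\setminus\{j\}$, and $c_\ell=(A_\ell-t_b)_+/\Delta_\ell$ for every other target. Since $t_b$ is at least every penalty, $c\le\mathbf 1$. At most $N+B=m$ components are positive, so $c\in C$. Every target has utility at most $t_b$, with equality at $j$ and $r_b$. Let type $k$ attack $j$, and let the other types in $[P]$ attack $r_b$. The remaining types play any best response.

*Columns.* For $(k',b',S)$, put $r=r_{b'+1}$ and $a=t_{b'+1}$, and define
$$f=\Delta_rc_r-\sum_{\ell\in S}\Big[(a-A_\ell+\Delta_\ell)q^{k'}_\ell-\Delta_\ell(1-c_\ell)\Big]-\sum_{h=0}^{b'}(a-t_h)\,q^{k'}_{r_h}.$$
Consider a $k'$-outcome in which target $\ell$ is attacked. Then
$$a-U_\ell(c)\le a-U_r(c)=\Delta_rc_r.$$
If $\ell\in S$, its bracket equals $a-U_\ell(c)$. If $\ell=r_h$ with $h\le b'$, its summand equals $a-t_h\le a-U_\ell(c)$. All summands belonging to unattacked targets are nonpositive. Hence $f\ge0$ on $H^{k'}$, and therefore on $\mathcal L$ and on $Q$.

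*Entries.* In row $(k,b,j)$ we have $\Delta_rc_r=(a-t_b)_+$. If $k=k'$, then $f=(a-t_b)_+$ when $j\notin S$, and $f=(a-t_b)_+-(a-t_b)=(t_b-a)_+$ when $j\in S$. If $k\ne k'$ and $j\notin S$, then $f=0$. The matrix is thus a $0$-staircase with $NI=P\lfloor m^2/4\rfloor$, and Lemmas 1 and 2 give the result. □

In the instances without variability of Casorrán et al. (2019), penalties lie in $[0,5]$, rewards lie in $[5,10]$, and $m$ is at least a quarter of $n$. Theorem 1 gives a bound of $\Omega(n^2)$ for every such instance with distinct rewards.

### 3.3. Comparison of LP bounds

Matching the LP bound can be much easier than matching the polyhedron. For $p=1$, let $q$ range over the simplex of targets that can be best responses. Add the constraints $0\le w_j\le\hat c_jq_j$, where $\hat c_j$ is the largest protection at which $j$ is a best response. This is a $0$-tight relaxation of size $O(n)$. With three or more types no such saving is possible.

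**Theorem 2.** *Let $p\ge3$ and $1\le m\le n-3$. There are attacker payoffs for which every $0$-tight relaxation has size at least*
$$(p-2)\big\lfloor(n-m-1)^2/4\big\rfloor-1.$$

**Proof.** Put $N=\lfloor(n-m-1)/2\rfloor$ and $B=\lceil(n-m-1)/2\rceil$. Split the targets into $Y=[N]\cup\{r_0,\dots,r_B\}$ and a set $Z$ of $m$ targets.

Types $1,\dots,p-1$ have rewards $A_j=B$ for $j\in[N]$ and $A_{r_h}=h$, with $\Delta_\ell=\Delta:=nB$ for every target. Their rewards on $Z$ are below $-nB$, so they always attack in $Y$. Type $p$ has reward $1$ and penalty $0$ on $Z$, and negative rewards on $Y$. He always attacks a least protected target of $Z$.

*Columns.* For $k<p$, $\ell\in Y$ and $T\subseteq Y$, define
$$\psi^k(\ell,T)=\sum_{j\in T}\big((A_\ell-A_j)q^k_j+\Delta w^k_j\big).$$
At a $k$-outcome this equals $A_\ell-U_j(c)$ if the attacked target $j$ is in $T$, and $0$ otherwise. The following inequalities therefore hold on $\mathcal L$:
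$$\psi^k(\ell,T)\le\Delta c_\ell,\qquad m\,w^p(Z)\le c(Z).\tag{2}$$
Let $T_\ell=\{r_h:h<A_\ell\}$. For $(k',b',S)$ with $k'\le p-2$, put $r=r_{b'+1}$. Summing inequalities (2) and using $c(J)\le m$ gives
$$\psi^{k'}(r,S\cup T_r)+\sum_{\ell\in Y\setminus\{r\}}\psi^{p-1}(\ell,T_\ell)+\Delta m\,w^p(Z)\le\Delta m\quad\text{on }\mathcal L.\tag{3}$$
The coefficients of $w$ in (3) are nonnegative. Adding a large multiple of the equation $\sum_{k,j}q^k_j=p$ turns the left side into an objective and does not change the slack at any outcome. Every $0$-tight relaxation satisfies the resulting inequality.

*Rows.* For $(k,b,j)$ with $k\le p-2$, set $c_\ell=(A_\ell-b)_+/\Delta$ on $Y$. Then $c(Y)\le1$, and we spread the remaining $m-c(Y)$ resources evenly over $Z$. Type $k$ attacks $j$, the other types below $p$ attack $r_b$, and type $p$ attacks in $Z$. All of these are best responses.

*Entries.* At this outcome, $c(J)=m$ and $m\,w^p(Z)=c(Z)$. A type that attacks $r_b$ satisfies
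$$\psi(\ell,T_\ell)=\psi(\ell,S\cup T_\ell)=(A_\ell-b)_+=\Delta c_\ell.$$
The slack of (3) is therefore $\Delta c_r-\psi^{k'}(r,S\cup T_r)$. It vanishes if $k\ne k'$. If $k=k'$, it equals $(b'+1-b)_+$ for $j\notin S$ and $(b-b'-1)_+$ for $j\in S$. This is the matrix (1) with $t_b=b$ and $P=p-2$. Lemmas 1 and 2 complete the proof. □

For $m=1$, the defender has $n+1$ pure strategies, and (MIP-$p$-S) is the general formulation (MIP-$p$-G) of Casorrán et al. (2019) up to slack variables. Theorem 2 thus shows that (MIP-$p$-G) also has optimal order of size on these games.

## 4. A formulation of nearly linear size

We first give a small formulation for distributing spare resources. We use it to approximate each $H^k$ from the inside, and then show that the errors do not accumulate across types. Throughout this section, $0<\delta\le1/3$.

### 4.1. Distributing spare resources

Resources that are not needed to induce an attack on $j$ may be placed on any other target. For capacities $h\in\mathbb R^J_+$ and a budget $\beta\ge0$, let $\mathcal F(h,\beta)$ be the cone of pairs $(x,s)$ such that $x\in\mathbb R^J_+$ and $s=\sum_jx_js^j$ for some vectors $s^j$ with
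$$0\le s^j\le h,\qquad s^j_j=0,\qquad s^j(J)\le\beta.\tag{4}$$

**Lemma 3.** *There is a homogeneous linear system of size $O(n\delta^{-1}\log^2n)$ whose projection $\mathcal F'(h,\beta)$ satisfies*
$$\mathcal F(h,(1-\delta)\beta)\subseteq\mathcal F'(h,\beta)\subseteq\mathcal F(h,\beta).$$

**Proof.** The case $\beta=0$ is trivial. Otherwise put $d=\lceil\log_2n\rceil$, $R=\lceil d/\delta\rceil$ and $u=\beta/R$. Split $J$ recursively into two nearly equal parts until each part has at most $R$ targets. This gives a binary tree of depth at most $d$ with $O(n/R)$ edges.

Build a network with a state $(V,b)$ for each tree node $V$ and each $b\in\{0,\dots,R\}$. The source is $(J,R)$ and the sinks are the targets. If $V$ has children $V'$ and $W$, in either order, there is an arc from $(V,b)$ to $(V',b-a)$ for each $a\in\{0,\dots,b\}$. This arc is *labeled* $(W,a)$. It records that the attacked target is in $V'$ and that $W$ receives the budget $au$. If $V$ is a leaf, there is an arc from $(V,b)$ to each $j\in V$.

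The system consists of a nonnegative flow of any value from the source to the sinks, together with the following constraints. Let $\nu_{W,a}$ be the total flow on arcs labeled $(W,a)$. For a target $j$ in the leaf $V$, let $f_{jb}$ be the flow from $(V,b)$ to $j$, and set $x_j=\sum_bf_{jb}$. Introduce vectors $\sigma^{W,a}$ supported on $W$ and $\sigma^j$ supported on $V\setminus\{j\}$, subject to
$$0\le\sigma^{W,a}\le\nu_{W,a}h,\qquad\sigma^{W,a}(J)\le au\,\nu_{W,a},\tag{5}$$
$$0\le\sigma^j\le x_jh,\qquad\sigma^j(J)\le u\textstyle\sum_bb\,f_{jb}.\tag{6}$$
Finally, $s$ is the sum of all these vectors. There are $O(nR)$ arcs, $O(ndR)$ components of the vectors $\sigma^{W,a}$, and $O(nR)$ components of the vectors $\sigma^j$. This gives the stated size.

For the second inclusion, decompose the flow into paths. To a path ending at $j$, assign $\sigma^j/x_j$ plus the vectors $\sigma^{W,a}/\nu_{W,a}$ for the labels on that path. These vectors have disjoint supports that avoid $j$. Their sum therefore lies between $0$ and $h$ and vanishes at $j$.

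Let $s^j$ be the average of the assigned vectors over the paths ending at $j$, weighted by flow, with $s^j=0$ if $x_j=0$. Then $s=\sum_jx_js^j$. If the last state of a path is $(V,b)$, its labels contribute a total of at most $(R-b)u$, by (5). Averaging over the paths and applying (6) gives $s^j(J)\le Ru=\beta$.

For the first inclusion, it suffices to consider a pair $(e_j,s)$ in $\mathcal F(h,(1-\delta)\beta)$. Send one unit of flow to $j$, choosing $a=\lceil s(W)/u\rceil$ for each sibling $W$ along the way. If $V$ is the leaf containing $j$, then
$$\textstyle\sum a+s(V)/u\le(1-\delta)R+d\le R.$$
Hence the path exists and its last state has $bu\ge s(V)$. The restrictions of $s$ to the sets $W$ and to $V$ satisfy (5) and (6). □

### 4.2. A single attacker type

**Proposition 1.** *For each type $k$ there is a polytope $\tilde H^k\subseteq H^k$, the projection of a system of size $O(n\delta^{-2}\log^2n\,\log(n/\delta))$, with the following property. For every $k$-outcome $(c,q,w)$ there is $(\tilde c,q,\tilde w)\in\tilde H^k$ with*
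$$\tilde w\ge(1-\delta)w,\qquad|c-\tilde c|\le3\delta\,(c+\mathbf 1/n).\tag{7}$$

**Proof.** Omit the superscript $k$ and define
$$g_\ell(t)=(A_\ell-t)_+/\Delta_\ell,\qquad\beta(t)=m-\textstyle\sum_\ell g_\ell(t).$$
The vector $g(t)$ is the least protection that holds the attacker to utility at most $t$. It is continuous and nonincreasing in $t$. Let $t_*$ be the least $t$ with $g(t)\in C$. A target $j$ is a best response to $c\in C$, with utility $t$, if and only if
$$t_*\le t\le A_j,\qquad c\ge g(t),\qquad c_j=g_j(t).\tag{8}$$

*Levels and anchors.* Let $i_0$ be the least integer with $(1-\delta)^{i_0}m\le\delta/n$, so that $i_0=O(\delta^{-1}\log(n/\delta))$. The *levels* of a target $j$ with $A_j\ge t_*$ are $A_j$ and the numbers
$$A_j-(1-\delta)^i(A_j-t_*),\qquad0\le i\le i_0.$$
Other targets have no levels. The *anchors* are $t_*$ and, for each $0\le i\le i_0$, the least $t\ge t_*$ with $\beta(t)\ge(1-\delta)^im$. For $t\ge t_*$, let $\tau(t)$ be the largest anchor not exceeding $t$. By construction,
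$$\beta(t)\le\delta/n\qquad\text{or}\qquad\beta(\tau(t))\ge(1-\delta)\beta(t).\tag{9}$$
Let $\bar g^{jt}$ be the vector $g(\tau(t))$ with its $j$th component lowered to $g_j(t)$.

*The system.* Introduce $\lambda_{jt}\ge0$ for each target $j$ and each of its levels $t$. Let $\tilde H$ be the projection onto $(c,q,w)$ of
$$\textstyle\sum_{j,t}\lambda_{jt}=1,\qquad q_j=\sum_t\lambda_{jt},\qquad w_j=\sum_t\lambda_{jt}g_j(t),$$
$$\textstyle c=c^0+\sum_\tau s^\tau,\qquad\sum_{j,t}\lambda_{jt}\,g(t)\le c^0\le\sum_{j,t}\lambda_{jt}\,\bar g^{jt},\tag{10}$$
$$\textstyle x^\tau_j=\sum_{t:\tau(t)=\tau}\lambda_{jt},\qquad(x^\tau,s^\tau)\in\mathcal F'\big(\mathbf 1-g(\tau),\beta(\tau)\big)\quad\text{for each anchor }\tau.$$
There are $O(i_0)$ anchors and $O(ni_0)$ variables $\lambda_{jt}$, so Lemma 3 gives the stated size.

*Inclusion in $H$.* Interpolating each component in (10), we can write $c^0=\sum\lambda_{jt}c^{jt}$ with $g(t)\le c^{jt}\le\bar g^{jt}$. By Lemma 3, $s^\tau=\sum_jx^\tau_js^{\tau,j}$, where $s^{\tau,j}$ satisfies (4) with $h=\mathbf 1-g(\tau)$ and $\beta=\beta(\tau)$.

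For $\tau=\tau(t)$, the vector $c^{jt}+s^{\tau,j}$ is nonnegative and at most $g(\tau)+s^{\tau,j}\in C$. It therefore lies in $C$, and it satisfies (8). Thus $(c,q,w)$ is a convex combination of $k$-outcomes with weights $\lambda_{jt}$.

*Approximation at a level.* Consider a $k$-outcome with protection $c$, attacked target $j$ and utility $t$. Suppose first that $t$ is a level of $j$. Put $\tau=\tau(t)$, $\lambda_{jt}=1$, $c^0=\min\{c,g(\tau)\}$ and $s=c-c^0$. Then $c^0$ satisfies the bounds in (10), and
$$0\le s\le\mathbf 1-g(\tau),\qquad s_j=0,\qquad s(J)\le\beta(t).$$
In the first case of (9) take $s^\tau=0$. In the second take $s^\tau=(1-\delta)^2s$, which is feasible by Lemma 3. We obtain a point of $\tilde H$ with the same $q$ and $w$, and with protection $\tilde c$ satisfying
$$(1-2\delta)c-(\delta/n)\mathbf 1\le\tilde c\le c.\tag{11}$$
Since (11) is linear, the same holds for convex combinations of such outcomes.

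*Rounding to levels.* Suppose now that $t$ is not a level of $j$. Then $t_*<t<A_j$, and we put $\theta=(A_j-t)/(A_j-t_*)$.

If $\theta\ge(1-\delta)^{i_0}$, raise $t$ to the next level $t'$ and lower $c_j$ to $g_j(t')\ge(1-\delta)c_j$. Condition (8) is preserved.

Otherwise $\theta\le\delta/n$. Take the outcome obtained by setting $c_j=0$, with weight $1-\theta$, and the outcome with protection $g(t_*)$ and attacked target $j$, with weight $\theta$. Their utilities are the levels $A_j$ and $t_*$. This combination preserves $c_j$ and $w_j$, and changes every other component of $c$ by at most $\delta/n$.

In both cases we obtain a convex combination $(c',q,w')$ of outcomes at levels, with
$$w'\ge(1-\delta)w,\qquad(1-\delta)c-(\delta/n)\mathbf 1\le c'\le c+(\delta/n)\mathbf 1.$$
Applying (11) to this combination gives (7). □

### 4.3. Several attacker types

We link the types only approximately, which leads to the following LP:
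$$\begin{aligned}
(\text{APX-}p\text{-S})\quad\text{Max}\quad&\varphi(q,w)\\
\text{s.t.}\quad&c\in C,\\
&(c^k,q^k,\tilde w^k)\in\tilde H^k&&\forall k\in K,\\
&|c-c^k|\le3\delta\,(c+\mathbf 1/n)&&\forall k\in K,\\
&0\le(1-\delta)w^k\le\tilde w^k&&\forall k\in K.
\end{aligned}$$
A small change in $c$ can alter every best response. The next proof shows that the LP bound is nevertheless stable, uniformly in $p$.

**Theorem 3.** *For every game as in Section 2.1 and every $0<\varepsilon\le1$, there is an $\varepsilon$-tight relaxation of size $O(pn\varepsilon^{-2}\log^3n)$.*

**Proof.** If $\varepsilon<1/n$, use the LP relaxation of (MIP-$p$-S). Otherwise use (APX-$p$-S) with $\delta=\varepsilon/14$. By Proposition 1, it is a relaxation of the stated size.

Consider any feasible point. Put $z=c+\mathbf 1/n$ and
$$\hat c^k=\frac{c+3\delta z-c^k}{12\delta}.$$
Then $0\le\hat c^k\le z/2$. The vector $z/2$ is the midpoint of $c$ and $\mathbf 1/n$, both of which lie in $C$. Hence $\hat c^k\in C$, and any best response to it gives a $k$-outcome.

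Combine $(c^k,q^k,\tilde w^k)$ with this outcome, using weights $1/(1+12\delta)$ and $12\delta/(1+12\delta)$. The result lies in $H^k$. Its protection vector is $(c+3\delta z)/(1+12\delta)$, which does not depend on $k$. These $p$ points therefore form a point of $\mathcal L$. Since objectives have nonnegative coefficients,
$$\bar v(\varphi)\ge\frac{\varphi(q,\tilde w)}{1+12\delta}\ge\frac{1-\delta}{1+12\delta}\,\varphi(q,w)\ge\frac{\varphi(q,w)}{1+\varepsilon}.\qquad\square$$

To obtain an exact MILP, require $q$ to be binary, and add $w^k\le q^k$, $w^k\le c$ and the $O(pn)$ best response constraints of (ERASER). Every outcome remains feasible, and every integer solution is dominated by an outcome. This MILP solves the game exactly, and its root bound is at most $(1+\varepsilon)\bar v(\varphi)$.

## 5. A lower bound for approximate formulations

When $\varepsilon>0$, the relevant matrices have no zero entries, so Lemma 2 does not apply. We first prove a robust version of it.

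### 5.1. Perturbed staircase matrices

**Lemma 4.** *Let $M$ be a $\delta$-staircase with $\delta\le1/8$. Suppose that its marked entries lie in $[1,2]$ and that all its entries are at most $2I$. Then*
$$\operatorname{rk}_+M=\Omega\!\left(\frac{NI}{(1+I\delta^2)\log^2(2I)}\right).$$

**Proof.** Write $M$ as a sum of $\rho$ nonnegative terms $u(i,j)v(i',S)$. Expectations are over a uniformly random $S\subseteq[N]$.

For a given term, put $V_i=\mathbb E\,v(i,S)$. Call a half $X$ *light at $i$* if $\mathbb E[v(i,S)1_{S\in X}]<V_i/4$. Call $j$ *biased at $i$* if one of its halves is light at $i$, and let $\kappa_i$ be the number of such $j$. Call $(i,j)$ *good* if $\{S:j\in S\}$ is light at $i$. The *weight* of a good pair is $\gamma_{ij}=u(i,j)V_i$.

*Step 1: the total weight is large.* Fix $(i,j)$. Summed over all terms, $u(i,j)V_i$ equals $\mathbb E\,M((i,j),(i,S))\ge1/2$. For a term in which $(i,j)$ is not good,
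$$u(i,j)V_i\le4u(i,j)\,\mathbb E[v(i,S)1_{j\in S}].$$
Such terms contribute at most $2\delta\le1/4$ in total. Hence the weights of all good pairs, over all terms, sum to at least $NI/4$.

*Step 2: classes.* Fix a term and an index $i$ with $V_i>0$. The distribution on $S$ proportional to $v(i,\cdot)$ has entropy at least $N-\log_2(\max_Sv(i,S)/V_i)$. A biased coordinate has entropy below $5/6$, so by subadditivity the entropy is at most $N-\kappa_i/6$. Since $u(i,j)v(i,S)\le2$ for all $S$, we obtain
$$\gamma_{ij}\le2^{1-\kappa_i/6}.\tag{12}$$

Put $\kappa=12\log_2(13I)$. For $x>\kappa$ we have $x2^{1-x/6}\le13\cdot2^{-x/12}\le1/I$. Discard the good pairs with $\kappa_i>\kappa$. By (12), their total weight is at most $1$. At most $I\kappa$ good pairs remain. Discard those of weight below $1/(I\kappa)$, which again have total weight at most $1$.

If $(i,j)$ survives, then $u(i,j)V_{i'}\le2I$ gives $V_{i'}\le2I^2\kappa V_i$ for every $i'$. The surviving pairs can therefore be split into $O(\kappa)$ classes, within each of which the values $V_i$ differ by a factor of at most $2$.

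*Step 3: charging weight to low entries.* Fix a class, and let $\Lambda$ be the set of indices $i$ that occur in it. Define
$$\Pi(i,j,i')=u(i,j)\,\mathbb E\big[v(i',S)\,1_{S\text{ is in the low half for }(i,j)\text{ and }i'}\big].$$
Summed over all terms, this quantity is at most $\delta/2$. Say that $i'\in\Lambda$ *exposes* a pair $(i,j)$ of the class if this low half is not light at $i'$. In that case
$$\gamma_{ij}/8\le\Pi(i,j,i')\le\delta/2.\tag{13}$$

We claim that, for every integer $L\ge1$, at most $2\kappa L$ pairs of the class are exposed by fewer than $L$ indices.

If $|\Lambda|<2L$, the whole class has at most $2\kappa L$ pairs. Otherwise, call $j$ *popular* if it is biased at more than half of the indices in $\Lambda$. There are at most $2\kappa$ popular $j$. If $j$ is not popular, then $(i,j)$ is exposed by at least $|\Lambda|/2\ge L$ indices. If $j$ is popular, order the pairs $(i,j)$ of the class by $i$. The index $i'$ of each earlier pair exposes $(i,j)$, because the low half is $\{S:j\notin S\}$ and $(i',j)$ is good. So only the first $L$ of these pairs can be exposed by fewer than $L$ indices. This proves the claim.

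*Step 4: summation.* By the claim with $L=1$, a class has at most $2\kappa$ unexposed pairs, each of weight at most $2$. For general $L$, it has at most $2\kappa L$ pairs that are exposed at least once but fewer than $L$ times. By (13), each of these has weight at most $4\delta$. Every other pair satisfies
$$\gamma_{ij}\le\frac8L\sum_{i'}\Pi(i,j,i').$$
Summing over all classes and terms, and using Step 1, gives
$$\frac{NI}4\le\rho\cdot O\big(\kappa^2(1+L\delta)\big)+\frac{4NI^2\delta}L.$$
Take $L=\lfloor32I\delta\rfloor+1$. The last summand is then at most $NI/8$, and $1+L\delta=O(1+I\delta^2)$. The bound on $\rho$ follows. □

### 5.2. Application to security games

**Theorem 4.** *Let $n\ge4$, $p\ge2$ and $0<\varepsilon\le1/(64\sqrt p)$, and put $\mu=\min\{pn,(p/\varepsilon)^{2/3}\}$. There are a number of resources $m\le n/4$ and attacker payoffs for which every $\varepsilon$-tight relaxation has size $\Omega(n\mu/\log^2\mu)$.*

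**Proof.** Put $P=p-1$,
$$m=\Big\lfloor\min\big\{n/4,\ (P\varepsilon^2)^{-1/3}/16\big\}\Big\rfloor\ge1,\qquad N=n-2m.$$
The targets are $z_1,\dots,z_m$ and the $n-m$ targets of $Y=[N]\cup\{r_0,\dots,r_{m-1}\}$.

Types $1,\dots,P$ have reward $1$ and penalty $0$ on $Y$, and negative rewards elsewhere. They attack a least protected target of $Y$. Type $p$ has reward $\varepsilon^h$ and penalty $0$ at $z_h$, and negative rewards on $Y$.

*Columns.* Let $a\in[m]$ and $Z_a=\{z_1,\dots,z_a\}$. If type $p$ attacks $z_{h+1}$, then each $z_i$ with $i\le h$ satisfies $\varepsilon^i(1-c_{z_i})\le\varepsilon^{h+1}$, so $c_{z_i}\ge1-\varepsilon$. Thus, on $\mathcal L$,
$$(1-\varepsilon)\sum_{h=0}^{m-1}\min\{a,h\}\,q^p_{z_{h+1}}\le c(Z_a).\tag{14}$$
If a type $k'\le P$ attacks $j$, then $(n-m)c_j\le c(Y)\le m-c(Z_a)$. We also have $c(Z_a)\le a$. Thus, for every $T\subseteq Y$, on $\mathcal L$,
$$(n-m)\,w^{k'}(T)+(m-a)\,q^{k'}(Y\setminus T)\le m-c(Z_a).\tag{15}$$
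For $(k',b',S)$, take $a=b'+1$ and $T=S\cup\{r_h:h<a\}$. Let $\varphi$ be the sum of the left sides of (14) and (15). This is an objective with $\bar v(\varphi)\le m$. Hence $(1+\varepsilon)m-\varphi\ge0$ on every $\varepsilon$-tight relaxation.

*Rows.* For $(k,b,j)$ with $k\le P$ and $0\le b<m$, protect $z_1,\dots,z_b$ fully and leave the other $z_h$ unprotected. Spread the remaining $m-b$ resources evenly over $Y$. Type $p$ attacks $z_{b+1}$, type $k$ attacks $j$, and all other types attack $r_b$. These are best responses.

*Entries.* At this outcome,
$$m-\varphi=\varepsilon\min\{a,b\}+\begin{cases}(b-a)_+&\text{if type }k'\text{ attacks in }T,\\(a-b)_+&\text{otherwise.}\end{cases}$$
If $k'\ne k$, the second summand vanishes, because $r_b\in T$ exactly when $b<a$. The matrix of values of $(1+\varepsilon)m-\varphi$ is therefore the matrix (1), with $t_b=b$ and $B=m$, plus a matrix with entries in $[0,\delta]$, where $\delta=2\varepsilon m$.

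It is a $\delta$-staircase with $I=Pm$. The choice of $m$ gives $\delta\le1/8$ and $I\delta^2=4P\varepsilon^2m^3\le1$. The marked entries lie in $[1,2]$, and all entries are at most $m+\delta\le2I$. Finally, $N\ge n/2$ and $I=\Theta(\mu)$. Lemmas 1 and 4 give the result. □

In particular, for $\varepsilon\le p^{-1/2}n^{-3/2}/64$, the worst case still requires $\Omega(pn^2/\log^2(pn))$ inequalities. This includes the case $p=2$, which Theorem 2 does not cover.

## 6. Conclusions and future work

We have studied how far (MIP-$p$-S) can be compressed. Among relaxations that serve all objectives, its size $\Theta(pn^2)$ is optimal in the worst case when $p\ge3$ and $m\le3n/4$. No reformulation of this kind can remove the bottleneck described by Casorrán et al. (2019) while keeping the bound. This supports their proposal to use decomposition or cutting planes, which our lower bounds do not restrict.

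If a factor $1+\varepsilon$ may be lost and the defender's payoffs are nonnegative, a size nearly linear in $n$ suffices. For fixed $p\ge2$ and small $\varepsilon$, the optimal worst-case size lies between $n\min\{n,\varepsilon^{-2/3}\}$ and $n\min\{n,\varepsilon^{-2}\}$, up to logarithmic factors. We have not determined the exact exponent of $\varepsilon$.

We have also not tested (APX-$p$-S) computationally. With the parameters used in the proof, it is smaller than (MIP-$p$-S) only for very large $n$. Whether an adaptive choice of levels and anchors makes it useful in practice remains to be studied.
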